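# Limit Cycles of Perturbed Learning Automata in Ordinal Potential Games without Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

*Abstract*— Perturbed learning automata are known to approach Nash equilibria in games that admit a Lyapunov function and have no mixed stationary points on or near the boundary. This paper examines how far the first hypothesis can be weakened, for positive payoffs, decreasing step sizes and small perturbations. In two-agent games larger than 2×2, it can be dropped. In general, it cannot be replaced by an ordinal potential. We construct a five-agent, two-action ordinal potential game in which every subgame has exactly one Nash equilibrium, pure and strict, and yet the automata converge to a limit cycle with positive probability from every initial condition. The same game serves for the constant perturbation and for the state-dependent one with any threshold in $[3/4,1)$. With $n\ge6$ agents there can be $2^{n-6}$ such cycles. If the game may depend on the threshold and have interior equilibria, three agents suffice.

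## I. INTRODUCTION

A designer of a multi-agent system can often arrange that selfish improvements never cycle, that is, that the game has an ordinal potential [1]. Making all payoff differences agree with one exact potential is more demanding. We ask whether the weaker arrangement suffices for agents who learn by reinforcement.

Such agents may lock into action profiles that are not equilibria [2]. This can be prevented by a constant perturbation of the strategies [3], or by the state-dependent perturbation of Chasparis, Shamma and Rantzer [4], [5]. Their Theorem 7.1 in [4] gives almost sure convergence to a neighborhood of the Nash equilibria under two hypotheses: a Lyapunov function for the replicator dynamics (Assumption 7.1), and a restriction on boundary stationary points (Property 5.1).

Several results suggest that an ordinal potential might replace the Lyapunov function. It suffices for continuous-time fictitious play in nondegenerate two-agent games [6]. In ordinal potential games without ties, the sink chain components of the replicator dynamics are exactly the pure equilibria, so every attractor contains one [7]. For constant step sizes, [8] obtains stochastic stability results under a weak acyclicity condition. On the other hand, [9], [10] show that the preference graph does not always determine the attractors of unperturbed learning.

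We prove the following for the schemes of [3], [4].

- With two agents, and apart from 2×2 games, the boundary hypothesis alone gives convergence (Corollary 6.1).
- With three agents, it does not, even together with an ordinal potential. For each threshold, convergence fails on an open set of 2×2×2 games (Theorem 8.1).
- Our main result is a single five-agent ordinal potential game, with *no mixed equilibrium in any subgame*, in which convergence fails for every threshold in $[3/4,1)$ and every sufficiently small perturbation (Theorem 8.2). Adding agents produces exponentially many limit cycles (Corollary 8.1).

By [7], every attractor of the unperturbed dynamics in the last game contains its unique equilibrium. The cycle is therefore made attracting by the perturbation that was introduced to remove non-Nash limits.

Some ingredients are classical. The positive result uses the exclusion principle for replicator dynamics [11]; see [12] for qualitative differences that arise with more agents. Damping by mutation is studied in [13], and selection along neutral directions by small drift in [14]. Our three-agent orbit is of the type found in volume-preserving Hopf-zero bifurcations [15]. The main task here is to produce a stable cycle although improvements never cycle and no face of the strategy space contains a mixed stationary point.

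Sections II and III set up the games and the learning scheme, and Section IV collects the analytical tools. Section V studies stationary points. Section VI proves the convergence results. Section VII constructs periodic orbits, Section VIII shows that the perturbation stabilizes them, and Section IX concludes.

*Notation:*

- $|x|_\infty$ is the maximum norm, and $r_+=\max(r,0)$.
- $\oint_\Gamma f\,dt$ is the integral of $f$ over one period of a periodic orbit $\Gamma$.
- The *multipliers* of $\Gamma$ are the eigenvalues of its linearized return map. A *stable cycle* is a nonconstant periodic orbit whose multipliers lie inside the unit circle.

## II. TERMINOLOGY

*1) Game:* Agent $i\in\{1,\dots,n\}$ has a finite set $\mathcal A_i$ of at least two actions and a payoff $R_i(\alpha)>0$ at each action profile $\alpha$. Strategy profiles form a product of simplices $\boldsymbol\Delta$, whose vertices we identify with action profiles. The expected payoff of action $j$ of agent $i$ at the profile $\sigma$ is $U_{ij}(\sigma)$. A *subgame* restricts each agent to a nonempty set of actions, and corresponds to a face of $\boldsymbol\Delta$. A game is *pairwise* if each $R_i$ is a sum of functions of $(\alpha_i,\alpha_l)$, $l\ne i$.

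*2) Improvements:* We write $\alpha\to\alpha'$ if the profiles differ in one agent's action and that agent strictly prefers $\alpha'$. A *tie* is a unilateral change that leaves the mover's payoff unchanged. An *ordinal potential* is a function $\Phi(\alpha)$ whose increment under every unilateral change has the sign of the mover's payoff increment. A game without ties has one if and only if it has no improvement cycle.

*3) Stationary points:* These are the zeros of the replicator dynamics

$$\dot x_{ij}=x_{ij}\big(U_{ij}(x)-x_i^{T}U_i(x)\big).\tag{1}$$

They include all Nash equilibria of all subgames. The boundary hypothesis of [4] is the following.

**Property 2.1 (Pure boundary):** *Every stationary point on the boundary of $\boldsymbol\Delta$ is a vertex, and the interior stationary points are bounded away from the boundary.*

**Definition 2.1 (Pure-acyclic game):** *A game is pure-acyclic if it has an ordinal potential and its only stationary points are the vertices.*

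A pure-acyclic game satisfies Property 2.1. It has no ties, since a tie makes an edge of $\boldsymbol\Delta$ stationary. All equilibria of its subgames are thus pure and strict. A regular game with $r$ pure equilibria has at least $r-1$ mixed ones [16], so every subgame has exactly one Nash equilibrium. Every maximal improvement path in the subgame ends there.

## III. PERTURBED LEARNING AUTOMATA

### A. The scheme

At time $k$, the agents independently draw actions from

$$\sigma_{ij}=\big(1-\lambda\psi(x_i)\big)x_{ij}+\lambda\psi(x_i)/|\mathcal A_i|$$

and update

$$x_i(k+1)=\Pi\big[x_i(k)+\epsilon(k)R_i(\alpha(k))\,(\alpha_i(k)-x_i(k))\big].\tag{2}$$

Here $\epsilon(k)=1/(k^\nu+1)$, with any $\nu\in(1/2,1]$. The projection $\Pi$ onto the simplex is inactive for large $k$. The function $\psi$ is either the constant $1$, as in [3], or

$$\psi_\beta(x_i)=\frac{(|x_i|_\infty-\beta)_+^2}{(1-\beta)^2}$$

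with threshold $\beta\in(1/2,1)$, as in [4]. The mean-field of (2) is

$$\dot x_{ij}=U_{ij}(\sigma)\sigma_{ij}-\big(\sigma_i^{T}U_i(\sigma)\big)x_{ij},\tag{3}$$

which equals (1) when $\lambda=0$.

### B. Two-action games

Label the actions $\pm1$, put $m_i=x_{i,+}-x_{i,-}$, and write

$$R_i(\alpha)=b_i(\alpha_{-i})+\alpha_iD_i(\alpha_{-i}),\qquad b_i>|D_i|.$$

Extend $b_i$ and $D_i$ multilinearly. With $\psi_i=\psi(x_i)$, equation (3) becomes

$$\dot m_i=(1-m_i^2)D_i-\lambda\psi_i\,m_i(b_i-m_iD_i),\tag{4}$$

where $b_i,D_i$ are evaluated at $\hat m_l=(1-\lambda\psi_l)m_l$, $l\neq i$. In the interior, set $m_i=\tanh z_i$. Then

$$\dot z_i=D_i-\frac{\lambda\psi_i}{2}\left[(b_i+D_i)\frac{m_i}{1+m_i}+(b_i-D_i)\frac{m_i}{1-m_i}\right].\tag{5}$$

For $\lambda=0$ this vector field is divergence-free.

## IV. BACKGROUND CONVERGENCE ANALYSIS

### A. Limit sets

We use two standard facts.

**(F1)** Limit sets of orbits in a compact space are internally chain transitive. Almost surely, so is the limit set of the process (2) with respect to (3). Such sets are nonempty, compact, connected and invariant, and consist of chain recurrent points [17, Secs. 4–5].

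**(F2)** Suppose a flow on a compact metric space has finitely many stationary points, labeled by a real function $\Phi$. If every other orbit tends backward to one of them and forward to one with larger $\Phi$, then they are the only chain recurrent points [18].

The next lemma is the usual attainability argument (cf. [17, Sec. 7]).

**Lemma 4.1 (Convergence to a stable cycle):** *In a two-action game with $\lambda>0$, let $\Gamma$ be a stable cycle of (3). From every initial condition, the limit set of $x(k)$ equals $\Gamma$ with positive probability. Moreover, for some neighborhood $N$ of $\Gamma$ and constant $C$, the probability is at least $1-Ck_0^{1-2\nu}$ given $x(k_0)\in N$.*

*Proof:* Choose compact neighborhoods $N\subset N'$ of $\Gamma$ in its basin, and $T>0$, such that orbits from $N$ stay in the interior of $N'$ and lie in the interior of $N$ at times in $[T,T+1]$. For large $k$, (2) is an Euler step of (3) plus $\epsilon(k)\xi(k)$, where $\xi(k)$ is a bounded martingale difference.

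By Gronwall's inequality, there is $\delta>0$ with the following property. If $k_0$ is large, $x(k_0)\in N$, and all partial sums of $\sum_{k\ge k_0}\epsilon(k)\xi(k)$ have norm at most $\delta$, then $x(k)$ returns to $N$ after successive blocks of total step size in $[T,T+1]$ and never leaves $N'$. By Doob's inequality, the noise condition fails with probability $O(k_0^{1-2\nu})$. When it holds, the limit set is almost surely a compact invariant subset of the basin, and hence equals $\Gamma$.

It remains to reach $N$. Each action has positive probability at every state. Fix $m^*\in\Gamma$, and let agent $i$ play $+1$ exactly when $m_i(k)\le m_i^*$. Each step moves toward $m_i^*$ by at least a constant times $\epsilon(k)|m_i(k)-m_i^*|$ and overshoots by $O(\epsilon(k))$. Thus $m(k)\to m^*$ along this action sequence, and $\mathbb P[x(k_0)\in N]>0$ for all large $k_0$. ∎

### B. Selection from a family of periodic orbits

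The following is a Melnikov-type calculation.

**Lemma 4.2 (Stabilization):** *Let $F$ be a smooth divergence-free field on $\mathbb R^4$ with a nonzero linear first integral $c(z)$. Let $\Gamma_c$ be a smooth family of periodic orbits, indexed by the value of $c$, each having two nonreal multipliers. Consider*

$$\dot z=F(z)+\lambda Y(z,w,\lambda),\qquad \dot w=-2Kw+\lambda Z(z,w,\lambda),\tag{6}$$

*where $w\in\mathbb R$, $K>0$, and $Y,Z$ are $C^2$ near these orbits. Define*

$$M(c)=\oint_{\Gamma_c}\nabla c\cdot Y(z,0,0)\,dt,\qquad Q(c)=\oint_{\Gamma_c}\operatorname{div}_zY(z,0,0)\,dt.$$

*If $M(c_*)=0$ and $Q(c_*)<M'(c_*)<0$, then for all small $\lambda>0$, system (6) has a stable cycle, which tends to $\Gamma_{c_*}\times\{0\}$ as $\lambda\to0$.*

*Proof:* Let $T$ be the period of $\Gamma_{c_*}$ and $\mu,\bar\mu$ its nonreal multipliers. The first integral and Liouville's formula give $|\mu|=1$. In coordinates $(c,p)\in\mathbb R\times\mathbb R^3$ on a transversal, the return map of (6) is

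$$(c,p)\mapsto\big(c+\lambda G(c,p,\lambda),\ P(c,p,\lambda)\big).$$

At $\lambda=0$, the eigenvalues of $P_p$ are $\mu,\bar\mu,e^{-2KT}$. So $P=p$ has a local solution $p(c,\lambda)$, and $G(c,p(c,0),0)=M(c)$. The simple zero $c_*$ therefore continues to a fixed point for small $\lambda$.

By the Schur complement formula, the multiplier $\theta$ near $1$ satisfies

$$\theta=1+\lambda\big[G_c+G_p(\theta I-P_p)^{-1}P_c\big]=1+\lambda M'(c_*)+o(\lambda).$$

Both off-diagonal blocks of the variational equation of (6) are $O(\lambda)$. Hence the multiplier near $e^{-2KT}$, which is separated from the others, equals $\exp\oint\partial_w\dot w\,dt+O(\lambda^2)$. By Liouville's formula, the other three have product $1+\lambda Q(c_*)+o(\lambda)$. The nonreal pair thus has squared modulus

$$1+\lambda\big(Q(c_*)-M'(c_*)\big)+o(\lambda)<1.\qquad∎$$

## V. STATIONARY POINTS

### A. Two agents

For two agents, Property 2.1 is very strong. It makes the improvement graph a unique sink orientation of a two-dimensional grid. Such orientations are known to be acyclic [19]; we give an argument that needs only the 2×2 subgames.

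**Proposition 5.1 (Two-agent games):** *A two-agent game that satisfies Property 2.1 and is not 2×2 is pure-acyclic.*

*Proof:* There are no ties. Each 2×2 subgame is a proper face, so it has no completely mixed equilibrium and hence has exactly one pure equilibrium.

Suppose there is an improvement cycle, and take a shortest one. It has no chords, so the agents move alternately. Write it as $a^0\to\dots\to a^{2r-1}\to a^0$, with indices modulo $2r$. The 2×2 condition gives $r\ge3$. Let $L_j$ be the row or column containing $a^j,a^{j+1}$. It contains no other profile of the cycle.

For odd $j-i\not\equiv\pm1$, the lines $L_i,L_j$ meet in a profile $p=p_{ij}=p_{ji}$ off the cycle. Minimality excludes both $a^i\to p\to a^{j+1}$ and $a^j\to p\to a^{i+1}$. With transitivity along lines, this gives

$$a^i\to p\ \Rightarrow\ a^{j+1}\to p\ \Rightarrow\ a^j\to p\ \Rightarrow\ a^{i+1}\to p\ \Rightarrow\ a^i\to p.$$

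So $p$ has one of two types: these four arcs all enter it, or all leave it.

Whenever both are defined, $p_{ij}$ and $p_{i\pm1,j+1}$ are opposite corners of a 2×2 subgame whose other corners lie on the cycle. Their types differ, since otherwise that subgame has two pure equilibria. Starting from $p_{0,3}$, change the indices by $(-1,+1)$ a total of $r-3$ times, and then by $(+1,+1)$ a total of $r$ times. We arrive at $p_{3,0}=p_{0,3}$ after an odd number of changes of type, a contradiction.

The game therefore has an ordinal potential and a strict pure equilibrium. There is only one, since two would lie in a common 2×2 subgame.

Interior stationary points are the interior solutions of the affine indifference equations. Since they stay away from the boundary, there is at most one. If there is one, both systems of equations have unique solutions, so they are square and nonsingular, and the equilibrium is regular. The game then has exactly two equilibria, both regular. But a game whose equilibria are all regular has an odd number of them [20]. ∎

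### B. A three-agent sign pattern

Our examples are two-action games in which, at pure profiles, $D_1,D_2,D_3$ are nonzero and

$$\begin{aligned}D_1>0&\iff(\alpha_2,\alpha_3)=(-,+),\\ D_2>0&\iff(\alpha_1,\alpha_3)=(+,-),\\ D_3<0&\iff(\alpha_1,\alpha_2)=(-,+).\end{aligned}\tag{7}$$

Up to negating one output, this Boolean map also occurs in the study of causal order [21].

**Lemma 5.1 (Sign pattern):** *Assume (7).*

*a) Every improvement by agent 1, 2 or 3 increases the position $\pi\in\{0,\dots,7\}$ of $\alpha_1\alpha_2\alpha_3$ in the list*

$$({+}{-}{-}),\ ({+}{+}{-}),\ ({+}{+}{+}),\ ({-}{+}{+}),\ ({-}{+}{-}),\ ({-}{-}{-}),\ ({-}{-}{+}),\ ({+}{-}{+}).$$

*b) If one of these three agents is pure at a stationary point, all three are.*

*c) If $n=3$, the game has an ordinal potential and satisfies Property 2.1.*

*Proof:* Seven of the twelve improvements join consecutive entries. The others are $0\to5$, $0\to7$, $1\to4$, $2\to7$ and $3\to6$. This proves a).

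By (7), $D_1<0$ if $m_2=1$ or $m_3=-1$. Likewise $D_2<0$ if $m_1=-1$ or $m_3=1$, and $D_3>0$ if $m_1=1$ or $m_2=-1$. At a stationary point, one pure agent therefore forces a second to be pure. The third then has $D_i\ne0$ and is pure too, which proves b). The same inequalities show that $D_1,D_2,D_3$ have no common boundary zero when $n=3$. Interior stationary points thus cannot accumulate at the boundary, and c) follows. ∎

### C. The five-agent game

For positive parameters $\rho,\eta,K,\gamma$, define

$$\begin{aligned}
D_1&=\alpha_3-\alpha_2-\eta^2,\\
D_2&=\alpha_1-\alpha_3-\eta^2-\tfrac12(1+\alpha_5),\\
D_3&=(1-\eta\alpha_4)\Big[\tfrac14(\alpha_1-\alpha_2)+\eta\rho^2(1-\alpha_1\alpha_2)+\eta^2\Big],\\
D_4&=\tfrac12D_1-\tfrac{\gamma}{2}\alpha_3(1+\alpha_5),\\
D_5&=-K.
\end{aligned}\tag{8}$$

Take $b_1=b_3=4$, constants $b_2,b_4\ge4$, and $b_5=K(3+\alpha_2)$.

Agent 4 changes the stakes of agent 3 without changing any best reply. This will create a periodic orbit. Agent 5 has the dominant action $-1$, but the frequency of its mistakes depends on agent 2. This will make the orbit attracting.

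**Proposition 5.2 (No mixed stationary points):** *If $\rho\le1$, $\eta\le1/10$ and $\gamma<\eta^2/2$, the game (8) has positive payoffs and is pure-acyclic.*

*Proof:* Substitution gives positivity and (7). It also shows that $D_4$ has the sign of $D_1$ at pure profiles, where $|D_1|\ge\eta^2$.

If $D_1=D_2=0$ at a mixed profile, then

$$m_1-m_2=2\eta^2+(1+m_5)/2>0,$$

and so $D_3>0$. At a stationary point, one of agents 1–3 must therefore be pure, and by Lemma 5.1 all three are. Then $D_4,D_5\neq0$, so the point is a vertex. Finally, $3\pi+\alpha_4\operatorname{sign}D_1-\alpha_5$ is an ordinal potential. ∎

## VI. CONVERGENCE IN PAIRWISE GAMES

**Theorem 6.1 (Convergence to the Nash equilibrium):** *Consider a pairwise pure-acyclic game with equilibrium $x^*$. For each $\psi$ of Section III and each $\delta>0$, if $\lambda>0$ is sufficiently small, then from every initial condition*

$$\mathbb P\Big[\limsup_{k\to\infty}|x(k)-x^*|\le\delta\Big]=1.$$

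*Proof:* Let $\Phi$ be an ordinal potential. We claim that every nonconstant orbit of (1) runs from a vertex to a vertex with larger $\Phi$. Use induction on the dimension of the face whose relative interior contains the orbit, and restrict the game to this face.

The map $U$ is affine, so it sends the relative interior to a relatively open convex set. This set misses the subspace of vectors that are constant on each agent's block, because the face has no interior stationary point. By separation, there is a vector $q$ with $\sum_jq_{ij}=0$ for each $i$ and $q\cdot U(x)>0$ throughout the relative interior. Hence

$$\frac{d}{dt}\sum_{i,j}q_{ij}\log x_{ij}=q\cdot U(x)>0,$$

and both limit sets of the orbit lie in the boundary of the face. By induction, (F1) and (F2), each is a vertex.

The forward limit admits no improvement in the subgame, since the share of a better action would grow near it. It is therefore the subgame's unique equilibrium. By time reversal, every unilateral move from the backward limit is an improvement. A nontrivial improvement path thus leads from the backward to the forward limit, proving the claim. By (F2), only vertices are chain recurrent for (1).

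As $\lambda\to0$, solutions of (3) converge to those of (1) uniformly on bounded time intervals. Hausdorff limits of internally chain transitive sets of (3) therefore consist of chain recurrent points of (1). For small $\lambda$, every such set, being connected, lies in a prescribed small neighborhood of one vertex.

If that vertex is not $x^*$, some agent $i$ has a better action $j$ there. In a neighborhood independent of small $\lambda>0$, we have $U_{ij}(\sigma)>\sigma_i^TU_i(\sigma)>0$ and $\sigma_{ij}>x_{ij}$. So $\dot x_{ij}>0$ by (3), and the neighborhood contains no nonempty compact invariant set. Now apply (F1). ∎

Together with Proposition 5.1, this removes the Lyapunov hypothesis for two agents.

**Corollary 6.1 (Two agents):** *A two-agent game that satisfies Property 2.1 and is not 2×2 has a unique Nash equilibrium, and the conclusion of Theorem 6.1 holds for it.*

## VII. PERIODIC ORBITS OF UNPERTURBED DYNAMICS

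### A. Averaging

Both examples lead to smooth systems of the form

$$\begin{aligned}\dot z_1&=m_3-m_2-\eta^2,\qquad \dot z_2=m_1-m_3-\eta^2,\\ \dot z_3&=\tfrac14(m_1-m_2)+\eta\,h(z_1,z_2)+O(\eta^2).\end{aligned}\tag{9}$$

Use coordinates $(z_1,z_2,s)$, where $s=2z_3-(z_1+z_2)/2$, and put

$$E=\log\cosh z_1+\log\cosh z_2-4\log\cosh z_3+2\log\cosh s.$$

For $\eta=0$, system (9) reads

$$\dot z_1=-E_{z_2},\qquad \dot z_2=E_{z_1},\qquad \dot s=0.$$

For fixed $s$, the function $E$ has a nondegenerate local minimum $0$ at $z_1=z_2=s$, with Hessian

$$\frac{v(s)}4\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad v(s)=\operatorname{sech}^2s.$$

For small $\ell>0$, the nearby level curve $E=\ell$ is a periodic orbit bounding a disc $\mathcal D(s,\ell)$. Define

$$H(s,\ell)=\iint_{\mathcal D(s,\ell)}h\,dz_1dz_2.$$

**Lemma 7.1 (Persistence):** *Suppose $H$ has a critical point with $\ell>0$ and $\det\nabla^2H>0$. For small $\eta>0$, the corresponding orbit continues to a periodic orbit of (9) with nonreal multipliers. The orbit depends smoothly on $\eta$, up to $\eta=0$, and on additional parameters.*

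*Proof:* We have $\dot s=2\eta h+O(\eta^2)$ and $\dot E=2\eta hE_s+O(\eta^2)$. The coarea formula gives $H_\ell=\oint h\,dt$ and $H_s=-\oint hE_s\,dt$. The return map is therefore

$$(s,\ell)\mapsto(s,\ell)+2\eta\,(H_\ell,-H_s)+O(\eta^2).$$

Divide the fixed point equation by $\eta$ and apply the implicit function theorem. The multipliers are $1\pm2\mathrm i\eta\sqrt{\det\nabla^2H}+O(\eta^2)$. ∎

We compute $H$ for small orbits. Put $\ell=\rho^2y$ and $(z_1,z_2)=(s,s)+\rho\xi$. Then $E/\rho^2$ extends smoothly to $\rho=0$. For $y$ in a compact subset of $(0,\infty)$, the rescaled disc and its boundary orbit thus depend smoothly on $(\rho,s,y)$ up to $\rho=0$. There the disc is an ellipse. With $\kappa=2\sqrt2\,\pi$ (here $\pi$ is the usual constant), the period is $\kappa/v(s)$, and

$$\text{area}=\frac{\kappa y}{v(s)},\qquad \overline{\xi}=0,\qquad \overline{\xi\xi^T}=\frac{y}{4v(s)}\begin{pmatrix}3&1\\1&3\end{pmatrix},\tag{10}$$

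where bars denote averages over the ellipse. By this smoothness, the expansions below also hold for derivatives.

### B. Three agents

**Proposition 7.1 (Three-agent orbit):** *For every $\tau\in(0,1)$, there are three-agent games satisfying (7) in which (1) has a periodic orbit with nonreal multipliers, arbitrarily close to $m=(\tau,\tau,\tau)$.*

*Proof:* Take $b_i=4$, $D_1=\alpha_3-\alpha_2-\eta^2$, $D_2=\alpha_1-\alpha_3-\eta^2$, and

$$D_3=\tfrac14(\alpha_1-\alpha_2)+\eta\big[(\alpha_1-\tau)(\alpha_2-\tau)-\rho^2\big].$$

Pattern (7) holds for $\rho<1-\tau$ and small $\eta$. We obtain (9) with $h=(m_1-\tau)(m_2-\tau)-\rho^2$.

Put $s=\operatorname{artanh}\tau+\rho p$ and $v_0=1-\tau^2$. Then $h/\rho^2=v_0^2(p+\xi_1)(p+\xi_2)-1+O(\rho)$, and (10) gives

$$\rho^{-4}H=\frac{\kappa}{v_0}\Big[y(v_0^2p^2-1)+\frac{v_0y^2}{4}\Big]+O(\rho).$$

The leading term has a nondegenerate minimum at $(p,y)=(0,2/v_0)$. Choose $\rho$ small and apply Lemma 7.1. ∎

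### C. Five agents

In game (8), consider (1) on the face $m_5=-1$. Write it as $\dot z=F(z)$, with $z\in\mathbb R^4$. This field depends only on $\rho$ and $\eta$. Since $\dot z_4=\dot z_1/2$, it has the first integral $c=z_4-z_1/2$.

**Proposition 7.2 (A family of orbits):** *There are $c_0>0$, $\rho\le1$ and $\eta\le1/10$ such that $F$ has a smooth family of periodic orbits $\Gamma_c$, $|c|\le c_0$, each with two nonreal multipliers and contained in $\{|m_i|<1/2,\ i\le4\}$. Moreover, both functions*

$$J_1(c)=\oint_{\Gamma_c}\Big(1+\frac{m_2}{4}\Big)m_3\,dt,\qquad J_2(c)=\oint_{\Gamma_c}\sinh 2z_4\,dt$$

*have positive derivative on $[-c_0,c_0]$ and a zero in its interior.*

*Proof:* On a level set of $c$, the system has the form (9) with

$$h=\rho^2(1-m_1m_2)-\tfrac14m_4(m_1-m_2),\qquad m_4=\tanh(z_1/2+c).$$

The disc $\mathcal D$ is symmetric under $z_1\leftrightarrow z_2$, so $m_1-m_2$ has integral zero over it. In computing $H$, we may therefore replace $m_4$ by $m_4-\tanh(s/2+c)$. The resulting integrand, divided by $\rho^2$, is

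$$v(s)-\tfrac18v(s)\,v(s/2+c)\,\xi_1(\xi_1-\xi_2)+O(\rho).$$

By (10),

$$\rho^{-4}H=\kappa\left[y-\frac{y^2}{16}\,\frac{\cosh^2s}{\cosh^2(s/2+c)}\right]+O(\rho).\tag{11}$$

For $c=0$, the bracket has a critical point at $(s,y)=(0,8)$, with Hessian $\operatorname{diag}(-6,-1/8)$. For small $|c|$ it persists, with first coordinate $s(c)$ determined by

$$2\tanh s=\tanh(s/2+c).$$

In particular, $s(0)=0$ and $s'(0)=2/3$. For small $\rho$, and then small $\eta$, Lemma 7.1 yields the family $\Gamma_c$.

Let $\eta\to0$ and then $\rho\to0$. The orbits, parametrized by normalized time, tend to the point

$$z_1=z_2=z_3=s(c),\qquad z_4=s(c)/2+c,$$

and their periods tend to $\kappa/v(s(c))$. Both limits are $C^1$ in $c$. The limits of $J_1,J_2$ vanish at $c=0$, with derivatives $2\kappa/3$ and $8\kappa/3$. It suffices to choose $c_0$, $\rho$ and $\eta$ small, in that order. ∎

## VIII. NON-CONVERGENCE OF PERTURBED DYNAMICS

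### A. Three agents

The first result shows that Corollary 6.1 does not extend to three agents.

**Theorem 8.1 (An open set of three-agent games):** *Fix $\psi$ as in Section III. There is a nonempty open set of 2×2×2 ordinal potential games satisfying Property 2.1, for each of which the following holds. For all sufficiently small $\lambda>0$, (3) has a stable cycle whose distance from the Nash equilibria is bounded below by a positive constant independent of $\lambda$. From every initial condition, this cycle is the limit set of $x(k)$ with positive probability.*

*Proof:* Apply Proposition 7.1, taking $\tau>2\beta-1$ if $\psi=\psi_\beta$. We may assume that near the orbit $m_i>0$ and $\psi_i$ is smooth, positive and nondecreasing in $m_i$. All nearby games satisfy (7), so Lemma 5.1 applies to them.

The orbit and its nonreal multipliers persist under small changes of the payoffs and of $\lambda$. The bracket in (5) is positive and strictly increasing in $m_i$, because $b_i\pm D_i>0$. For $\lambda>0$, the divergence of (5) is therefore negative along the orbit. The two conjugate multipliers have product less than one, so the cycle is stable.

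As $\lambda\to0$, it tends to a nonconstant periodic orbit of (1), which contains no equilibrium. Lemma 4.1 completes the proof. ∎

### B. One game for all thresholds

The games of Theorem 8.1 depend on $\beta$, whereas [4] allows $\beta$ to be chosen close to one after the game is given. The main result removes this possibility and excludes all mixed equilibria.

**Theorem 8.2 (A limit cycle in a pure-acyclic game):** *There is a pure-acyclic game with five agents and two actions each, with the following property. Let $\psi=\psi_\beta$ with any $\beta\in[3/4,1)$, or let $\psi=1$. For all sufficiently small $\lambda>0$, (3) has a stable cycle on which $1/4<x_{ij}<3/4$ for $i\le4$. From every initial condition, this cycle is the limit set of $x(k)$ with positive probability.*

*Proof:* Take game (8), with $\rho,\eta$ from Proposition 7.2. We choose $K,\gamma,b_4,b_2$ in that order.

*Step 1: reduction to Lemma 4.2.* Put $m_5=-1+\lambda u$. For bounded $u$, we have $\psi_5=1+O(\lambda)$, and (4) gives

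$$\dot u=K(2+m_2-2u)+O(\lambda),\qquad \frac{1+\hat m_5}{2}=\lambda\,\frac{1+u}{2}+O(\lambda^2).\tag{12}$$

The remainders are smooth near the orbits $\Gamma_c$. Let $\phi_t$ be the flow of $F$, and define

$$\omega(z)=\int_0^\infty Ke^{-2Kt}\big(2+m_2(\phi_{-t}z)\big)\,dt\in(1/2,3/2).$$

Each derivative of $F$ is bounded on $\mathbb R^4$. The derivatives of $\phi_{-t}$ up to order three therefore grow at most exponentially, at a rate independent of $K$. For large $K$, it follows that $\omega$ is $C^3$, and $\omega\to1+m_2/2$ in $C^1$ on compact sets as $K\to\infty$.

Along $F$, we have $\dot\omega=K(2+m_2-2\omega)$. In the coordinates $z$ and $w=u-\omega(z)$, the mean-field thus has the form (6). Orbits with small $w$ have $u>0$ and lie in $\boldsymbol\Delta$ for small $\lambda$.

*Step 2: the state-dependent perturbation.* For $\beta\ge3/4$, agents 1–4 are unperturbed near the orbits $\Gamma_c$. Put $q=(1+\omega)/2$. By (8) and (12),

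$$Y(z,0,0)=(0,\,-q,\,0,\,-\gamma qm_3),$$

independently of $\beta$. Hence

$$M(c)=-\gamma\oint_{\Gamma_c}qm_3\,dt,\qquad Q(c)=-\oint_{\Gamma_c}\big(\partial_{z_2}q+\gamma m_3\,\partial_{z_4}q\big)\,dt.$$

As $K\to\infty$, $q\to1+m_2/4$ in $C^1$. By the properties of $J_1$, we can fix $K$ so that $\oint_{\Gamma_c}qm_3\,dt$ has an interior zero $c_*$ with positive derivative, and $\partial_{z_2}q>0$ on all $\Gamma_c$.

Now $M(c_*)=0$ and $M'(c_*)<0$. As $\gamma\to0$, $M'(c_*)$ tends to zero while $Q(c_*)$ tends to a negative number. Fix $\gamma<\eta^2/2$ small enough that $Q(c_*)<M'(c_*)$. Lemma 4.2 gives the stable cycle. This step does not depend on $b_2$ or $b_4$.

*Step 3: the constant perturbation.* For $\psi=1$ and $i\le4$, equation (5) shows that $b_i$ enters $Y$ only through the term $-\frac12b_i\sinh2z_i$ of $Y_i$. Consequently,

$$M(c)=M_0(c)-\tfrac12b_4J_2(c),\qquad Q(c)=Q_0(c)-b_2\oint_{\Gamma_c}\cosh2z_2\,dt,$$

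where $M_0$ is independent of $b_2,b_4$, and $Q_0$ is independent of $b_2$. For large $b_4$, the function $M$ has an interior zero with $M'<0$. Then take $b_2$ large enough that $Q<M'$ at this zero. Lemma 4.2 applies again.

In both cases the cycle lies near some $\Gamma_c$, so $|m_i|<1/2$ for $i\le4$. Proposition 5.2 and Lemma 4.1 give the remaining assertions. ∎

The choice of $D_4$ in (8) is special, but for fixed $\psi$ and $\lambda$ the conclusion holds on a neighborhood of the game. Indeed, stable cycles persist, as do the strict signs and the absence of common zeros used in Proposition 5.2. This neighborhood may shrink with $\lambda$.

### C. Exponentially many cycles

**Corollary 8.1 (Many limits, one equilibrium):** *For every $n\ge6$, there is a pure-acyclic $n$-agent, two-action game with the following property. For each $\psi$ of Theorem 8.2 and all sufficiently small $\lambda>0$, there are at least $2^{n-6}$ stable cycles. Each is the limit set of $x(k)$ with positive probability from every initial condition. On one of them, agents $6,\dots,n$ all use their non-equilibrium actions with probability $1-O(\lambda)$.*

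*Proof:* To the game of Theorem 8.2, add agents $j=6,\dots,n$ with

$$D_j=\prod_{l\ge6,\ l\ne j}\alpha_l-2\eta^{-2}D_1,$$

and constants $b_j$ large enough for positivity. The payoffs of agents 1–5 are unchanged. When those agents are pure, $D_j$ has the sign of $-D_1$. So all stationary points are vertices, and

$$2n\,\pi+\Big(\alpha_4-\sum_{j\ge6}\alpha_j\Big)\operatorname{sign}D_1-\alpha_5$$

is an ordinal potential, with $\pi$ the position from Lemma 5.1. At the equilibrium, $D_1>0$ and every added agent plays $-1$.

Let $\Gamma^\lambda$ be the stable cycle of agents 1–5. Let $\Gamma^0$ be its limit as $\lambda\to0$, with period $T$. Then $\oint_{\Gamma^0}D_1\,dt=\oint_{\Gamma^0}\dot z_1\,dt=0$.

Fix one of the $2^{n-6}$ vectors $(a_6,\dots,a_n)$ of signs whose product is $1$. For $\lambda=0$, it is a fixed point of the period map of the added agents driven by $\Gamma^0$. The derivative there is diagonal, with entries

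$$\exp\Big(-2\oint_{\Gamma^0} a_jD_j\,dt\Big)=e^{-2T}.$$

Extend the vector field smoothly across this vertex. The attracting fixed point persists within distance $O(\lambda)$ when the agents are perturbed and driven by $\Gamma^\lambda$. It belongs to their strategy space, which is closed, forward invariant, and meets its basin. The full system is triangular, so each such fixed point gives a stable cycle. Apply Lemma 4.1, and take $a=(1,\dots,1)$ for the last assertion. ∎

## IX. CONCLUSIONS

The Lyapunov hypothesis of [4] is unnecessary for two agents beyond the 2×2 case, because the boundary hypothesis already forces a unique equilibrium and acyclic improvements. With more agents, an ordinal potential cannot take its place. Convergence can fail even when every subgame has a unique equilibrium that all maximal improvement paths reach, and in that class Theorem 6.1 shows that failure requires payoffs that are not pairwise.

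The failure occurs with positive probability, which tends to one when the process starts near a cycle with small steps. We have not determined whether five is the smallest number of agents in Theorem 8.2.
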